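\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Piggybacking Codes with Order-Optimal Repair Bandwidth\\ at Every Substriping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piggybacking lowers the cost of repairing a storage code while preserving its field and its MDS property. Hulett and Wootters showed that it cannot always meet the lower bound on repair bandwidth, and asked how close it can come. We show that it always comes within a constant factor, provided the repair scheme may choose its helpers. For every linear scalar $(n,k)$ MDS base code with $r=n-k$ parities, and every number $t$ of substripes, we give an explicit piggybacking code that repairs each node with at most $k+16t(n-1)/r$ symbols. At high rates and $t=r$ this is an $O(1/r)$ fraction of the file, where earlier piggybacking designs need order $1/\sqrt r$. The data-read is of the same order if each node may change the basis of its contents. Without that step, and for $k\ge r^22^r$, we determine the order of the optimal data-read for every $t$, even with nonlinear piggybacks; at $t=r$ it is $k\log_2\log_2 r\pm O(k)$. We also prove the conjecture of Hulett and Wootters that, for linear codes with linear repair, piggybacking attains perfect bandwidth for some parameters where linebacking cannot.
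\end{abstract}

\section{Introduction}
A distributed storage system spreads each file over many nodes and must regularly rebuild nodes that fail. An MDS code gives the most protection for a given amount of redundancy, but the obvious way to rebuild one node is to download the whole file. Regenerating codes \cite{dimakis} download far less. At high rates, however, they tend to need either a large field or a division of each node into very many pieces, called \emph{substripes}.

The \emph{piggybacking} framework of Rashmi, Shah and Ramchandran \cite{rsr} avoids both costs. It starts from several instances of an existing code and adds functions of earlier instances to later ones. The result is automatically MDS and lives over the original field. What has not been known is how much bandwidth this convenience costs. With $r$ parities and $r$ substripes, a general high-rate MDS code can repair a node from an $O(1/r)$ fraction of the file \cite{gr}. Piggybacking designs reached order $1/\sqrt r$ in 2016 \cite{sg}, and to our knowledge that order has not been improved since.

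Hulett and Wootters \cite{hw} began the study of the framework's limits. They proved that piggybacking sometimes misses the exact optimum, and they asked how large the gap must be. We show that it is at most an absolute constant factor.

\subsection{Our Contributions}
Throughout, the base code is a linear scalar MDS code, one node fails, and the repair scheme chooses which surviving nodes to contact.
\begin{enumerate}
\item \textbf{Piggybacking is order-optimal.} For every base code and every number of substripes, we construct a piggybacking code whose bandwidth is at most $17$ times the lower bound for general MDS array codes. With a change of basis inside each node, which the framework of \cite{rsr} allows, its data-read is at most $26$ times that bound.
\item \textbf{The data-read without a change of basis.} For $k\ge r^22^r$ we prove matching upper and lower bounds, and the lower bound allows nonlinear piggybacks. With $r$ substripes the optimum is $k\log_2\log_2 r\pm O(k)$. Thus the change of basis cannot be omitted from the first result.
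\item \textbf{Separation between linebacking and piggybacking.} We prove the conjecture of \cite{hw} that linear codes which piggyback only on the last substripe attain perfect bandwidth, with linear repair, for strictly fewer parameters. In the other direction, at rate at least $1/2$ and over a large field, a specially chosen base code comes within a factor $r^{o(1)}$ of the optimal bandwidth with no piggybacks at all.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:related} compares our results with earlier work. The main construction is in Section~\ref{sec:bw}. Section~\ref{sec:read} treats data-read without a change of basis, and Section~\ref{sec:line} treats linebacking. Section~\ref{sec:concl} lists open questions.

\section{Setup and Preliminaries}\label{sec:setup}
\subsection{Notation}
We write $[a,b]$ for the integers from $a$ to $b$. Logarithms are to base $2$, and constants hidden by asymptotic notation are absolute unless stated otherwise. Vectors are bold, $\bm u\cdot\bm v$ is the dot product, and $\bm u*\bm v$ is the coordinatewise product. The restriction of a vector or code to a set $S$ of coordinates is denoted by $|_S$.

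\subsection{Erasure Coding and the Exact Repair Problem}
An $(n,k)$ \emph{MDS array code with $t$ substripes} encodes a message in $\F_q^{kt}$ as an $n\times t$ matrix, any $k$ rows of which determine the message. Node $m\in[0,n-1]$ stores the row $\bm c_m$. We put $r=n-k\ge1$. When $t=1$ the code is \emph{scalar}.

In a \emph{repair scheme} for node $i$, each helper $m$ in a \emph{repair set} $S\not\ni i$ sends some symbols of $\F_q$ computed from $\bm c_m$, and these symbols determine $\bm c_i$. The scheme is \emph{linear} if all these maps are $\F_q$-linear. Its \emph{bandwidth} is the number of symbols sent. Its \emph{data-read} is the number of stored symbols that the helpers inspect; the inspected positions may depend on $i$ but not on the message. The bandwidth or data-read of a code is the maximum over all $n$ nodes.

The scheme chooses $S$, as in the ``some $d$'' regime of \cite{hw}, and helpers may send unequal amounts. Symbols of $\F_q$ are never subdivided.

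\subsection{Piggybacking}
It is convenient to number the substripes backwards. We say that the last substripe has \emph{depth} $0$ and the first has depth $t-1$. The symbol of node $m$ at depth $e$ is $c_{m,e}$.

\begin{definition}
Let $\cC_0\subset\F_q^n$ be a linear scalar $(n,k)$ MDS code, the \emph{base code}. A \emph{piggybacking code} with $t$ substripes first encodes its message as $\bm x_0,\dots,\bm x_{t-1}\in\cC_0$. It then stores the column
\[
\bm x_e+P_e(\bm x_{e+1},\dots,\bm x_{t-1})
\]
at depth $e$, where the \emph{piggybacking functions} $P_e$ take values in $\F_q^n$ and $P_{t-1}=0$. It is a \emph{linebacking code} if $P_e=0$ for all $e\ge1$.
\end{definition}

We write $x_{m,e}$ for coordinate $m$ of $\bm x_e$, and take nodes $0,\dots,k-1$ to be the systematic nodes. A node is \emph{clean} if it receives no piggybacks. Piggybacking functions are linear, as in \cite{hw}, except where we explicitly allow arbitrary ones.

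The framework of \cite{rsr} also lets each node apply an invertible linear map to its row before storing it. We call this a \emph{change of basis}. It can affect data-read but not bandwidth. A code stored without a change of basis is \emph{plain}.

\begin{observation}\label{obs:free}
Allow arbitrary piggybacking functions, and let $K_0,\dots,K_{t-1}$ be sets of $k$ nodes. Every assignment of values to the positions $\{(m,e)\mid m\in K_e\}$ extends to exactly one codeword. Moreover, its column at depth $e$ depends only on the values assigned at depths $e$ and greater. To see this, solve for $\bm x_{t-1},\bm x_{t-2},\dots$ in turn. Taking all $K_e$ equal shows that the code is MDS.
\end{observation}

\section{Related Work and Our Results}\label{sec:related}
Piggybacking designs are usually compared by their \emph{repair ratio}: the average bandwidth divided by the file size $kt$, with $k$ large compared to $r$. The original designs \cite{rsr} have ratio about $1/2$ for large $r$. For systematic nodes, Shangguan and Ge \cite{sg} obtained $\sqrt{2r-1}/r$, and Yuan, Huang and Wang \cite{yhw} obtained $2/(\sqrt r+1)$. Later designs \cite{jiang,shi22,wz} improve the repair of parity nodes, the bandwidth for small $r$, and the range of $t$. The recent conjugate-piggybacking codes \cite{shi26} leave the framework by coupling different parity nodes, and their ratio is still of order $1/\sqrt r$.

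Outside the framework, product-matrix codes \cite{rsk} are optimal with $t=r$ at rates up to about $1/2$. At all rates, Guruswami and Rawat \cite{gr} come within a factor $2$ of optimal with $t=r$, but their proof of the MDS property needs a field of size more than $n^r$. The near-optimal high-rate codes over fields of linear size in \cite{rrt,rtge} use many more substripes. We know of no earlier MDS codes of any kind that combine arbitrarily high rate, $t=\Theta(r)$, field size $O(n)$ and bandwidth within a constant factor of optimal.

\paragraph{Known lower bounds.}
Every MDS array code has bandwidth, and hence data-read, at least
\[
b^*=\max\Bigl\{k+t-1,\ \frac{t(n-1)}{r}\Bigr\}.
\]
The second term is the cut-set bound \cite{dimakis}. The first is called \emph{perfect bandwidth} in \cite{hw}, and it equals $b^*$ when $t\le r$.

For $k\ge3$, $t\ge2$ and linear repair, Hulett and Wootters \cite{hw} proved that piggybacking cannot attain perfect bandwidth when $t=r$. They also proved that linebacking, which they abstracted from \cite{ytl}, cannot attain it when $t>(r+1)/2$. They asked how close piggybacking can get, whether linebacking is weaker, whether it hurts to use all systematic nodes as helpers, and what happens for data-read and for nonlinear piggybacks. For codes that meet the cut-set bound exactly, the difference between bandwidth and data-read was studied in \cite{twb}.

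\subsection{Our Results}
Table~\ref{tab} shows the case $t=r$. The general statements are as follows.
\begin{itemize}
\item Piggybacking codes:
\begin{itemize}
\item Every base code admits bandwidth at most $k+16t(n-1)/r$, and data-read at most $k+25t(n-1)/r$ after a change of basis. All surviving systematic nodes serve as helpers (Theorem~\ref{thm:main}).
\item Reed--Solomon base codes admit bandwidth at most $(1+32t/r)(k+t-1)$, which is asymptotically perfect whenever $t=o(r)$ (Corollary~\ref{cor:rs}).
\end{itemize}
\item Plain piggybacking codes with $k\ge r^22^r$:
\begin{itemize}
\item The optimal data-read is determined up to an additive $O(k)$ for $t\le r$, and up to a constant factor for all $t$ (Theorem~\ref{thm:read}).
\item For $t=\lfloor r^\theta\rfloor$ and $r\to\infty$, it is asymptotic to $k$ for $0<\theta<\frac12$, to $2k$ for $\frac12<\theta<\frac34$, to $3k$ for $\frac34<\theta<\frac78$, and so on (Theorem~\ref{thm:read}).
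\end{itemize}
\item Linebacking codes with linear repair:
\begin{itemize}
\item For $k\ge3$ and $d=k+t-1$, perfect bandwidth requires $n>d(d-1)/(k+2)$. For piggybacking, $q\ge n\ge2d$ suffices (Theorem~\ref{thm:sep}).
\item For $k\ge r$ and large $q$, some base code has bandwidth $2^{O(\sqrt{\log r})}b^*$ with no piggybacks (Theorem~\ref{thm:zero}).
\end{itemize}
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Codes & Base code & Bandwidth & Data-read\\
\hline
General MDS \cite{gr} & none; large field & $\Theta(k)$ & $\Theta(k)$\\
Earlier piggybacking \cite{sg} & any & $O(k\sqrt r)$ & $O(k\sqrt r)$\\
\hline
Piggybacking, change of basis & any & $\Theta(k)$ & $\Theta(k)$\\
Piggybacking, plain & any & $\Theta(k)$ & $k\log\log r\pm O(k)$\\
No piggybacks & special; large field & $\le k\,2^{O(\sqrt{\log r})}$ & \\
\hline
\end{tabular}
\caption{Repair costs for $t=r$ and $k\ge r^22^r$. The second row concerns systematic nodes. The last three rows are proved here.}\label{tab}
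\end{table}

Our gain over earlier designs is asymptotic in $r$. With our constants, the bound of Theorem~\ref{thm:main} does not improve on them for the small values of $r$ used in current systems.

\section{Order-Optimal Repair Bandwidth}\label{sec:bw}
This section proves our main result.

\begin{theorem}\label{thm:main}
For every linear scalar $(n,k)$ MDS code $\cC_0$ and every $t\ge1$, there is an explicit piggybacking code with base code $\cC_0$ and $t$ substripes in which every node has a linear repair scheme of bandwidth at most
\[
k+16\,\frac{t(n-1)}{r}\le17\,b^*.
\]
After a change of basis, the same at every node, these schemes have data-read at most $k+25t(n-1)/r\le26\,b^*$. Each repair set contains all surviving systematic nodes.
\end{theorem}

The outline of the repair is that of \cite{rsr,gr}. The failed node pays $k$ symbols to learn one base codeword, which exposes one piggyback on each parity node. It then removes the other nodes' contributions from the piggybacks that it needs.

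The difficulty is that a symbol of depth $e$ can be added only at the $e$ smaller depths. Shallow symbols force every node to use the last few substripes, while deep symbols must be spread over many substripes to keep the piggybacks short. Paying $k$ for each substripe used is too expensive, as Section~\ref{sec:read} will show. We instead download the \emph{sum} of about $\log t$ substripes, at a total cost of $k$. To stop their piggybacks from colliding in this sum, each parity node carries symbols of only one depth. Giving depth $e$ about $r/\sqrt{et}$ parity nodes makes its piggybacks have about $(n/r)\sqrt{t/e}$ terms, and these lengths add up to $O(tn/r)$.

\subsection{Query Vectors}
For $e\ge1$, let $\ell(e)$ be the largest power of two that is at most $e$. Let $\bm\delta_0,\dots,\bm\delta_{t-1}$ be the standard basis of $\F_q^t$, and define
\begin{equation}\label{eq:u}
\bm u_0=\bm\delta_0,\qquad \bm u_g=\bm u_{g-\ell(g)}+\bm\delta_g\quad(1\le g\le t-1).
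\end{equation}
For $t=6$ these vectors are $100000$, $110000$, $101000$, $110100$, $100010$ and $110001$. They describe the paths from the root in the splitting tree of linear hashing \cite{litwin}.

\begin{lemma}\label{lem:dual}
The vectors $\bm u_0,\dots,\bm u_{t-1}$ form a basis of $\F_q^t$, and each has coordinate $0$ equal to $1$. For every power of two $\ell\le t$ there are vectors $\bm v_{\ell,0},\dots,\bm v_{\ell,\ell-1}$ supported on $[0,\ell-1]$ such that, for all $g\in[0,t-1]$,
\[
\bm u_g\cdot\bm v_{\ell,h}=\begin{cases}1&\text{if }g\equiv h\pmod\ell,\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
By induction, $\bm u_g$ is supported on $[0,g]$ and equals $1$ in coordinates $0$ and $g$. This gives the first sentence. It also shows that $\bm u_0,\dots,\bm u_{\ell-1}$ form a basis of the vectors supported on $[0,\ell-1]$. Let the $\bm v_{\ell,h}$ be the dual basis of that space, so that the formula holds for $g<\ell$. If $g\ge\ell$, then $\bm\delta_g\cdot\bm v_{\ell,h}=0$ and $\ell$ divides $\ell(g)$. The formula for $g$ therefore follows from the formula for $g-\ell(g)$.
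\end{proof}

\subsection{The Construction for $t\le r/5$}
\begin{lemma}\label{lem:small}
If $1\le t\le r/5$, the conclusion of Theorem~\ref{thm:main} holds with bandwidth at most $k+t+9tn/r$ and data-read at most $k+2t+18tn/r$.
\end{lemma}
\begin{proof}
For $t=1$ we use the base code itself, so assume $t\ge2$.

\medskip\noindent\emph{Dividing the parity nodes.}
Let $Z=\sum_{e=1}^{t-1}\ell(e)^{-1/2}$ and $\kappa=1+\sqrt2$. Then
\begin{equation}\label{eq:Z}
Z\le\kappa(\sqrt t-1).
\end{equation}
Indeed, equality holds when $t$ is a power of two. Between consecutive powers of two, the left side is linear in $t$ and the right side is concave.

Put $\xi_e=(r-1)/(Z\sqrt{\ell(e)})$, so that $\sum_e\xi_e=r-1$. By \eqref{eq:Z},
\[
Z\sqrt{\ell(e)}\le\kappa(t-\sqrt t)\le\frac{5t-1}{2}\le\frac{r-1}{2}.
\]
Hence $r_e=\lfloor\xi_e\rfloor$ satisfies $r_e\ge2$ and $r_e\ge\frac23\xi_e$. Choose disjoint sets $\Pi_1,\dots,\Pi_{t-1}\subset[k+1,n-1]$ with $|\Pi_e|=r_e$. All other nodes will be clean, including nodes $0,\dots,k$.

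\medskip\noindent\emph{Placing the piggybacks.}
For each depth $e\ge1$ we give every node $m$ a \emph{host} $\rho_e(m)\in\Pi_e\setminus\{m\}$. Each residue class of nodes modulo $\ell(e)$ is handled separately. First, every member of the class that lies in $\Pi_e$ is sent to its successor in a fixed cyclic order on $\Pi_e$. Then the remaining members are sent, one at a time, to a host that has so far received the fewest members of the class. Each class is thus spread as evenly as possible, and the sets
\[
B_e(p,i)=\{m\mid \rho_e(m)=p,\ m\equiv i\!\!\pmod{\ell(e)}\}\qquad(p\in\Pi_e)
\]
have size at most
\begin{equation}\label{eq:beta}
\beta_e=\Bigl\lceil\frac{n}{\ell(e)r_e}\Bigr\rceil\le1+\frac{3nZ}{2(r-1)\sqrt{\ell(e)}}.
\end{equation}
A node $p\in\Pi_e$ stores
\begin{equation}\label{eq:code}
\bm c_p=(x_{p,0},\dots,x_{p,t-1})+\sum_{m:\ \rho_e(m)=p}c_{m,e}\,\bm v_{\ell(e),\,m\bmod\ell(e)}.
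\end{equation}
A stored symbol of depth $e$ is added only at depths less than $\ell(e)\le e$. So \eqref{eq:code} defines the columns one at a time, in order of decreasing depth. The amount added at each depth is a linear function of the deeper base codewords. Thus this is a piggybacking code, and in particular it is MDS.

\medskip\noindent\emph{Repair.}
Suppose node $i$ fails. Let $g=i\bmod\ell(t-1)$, and note that $g\equiv i\pmod{\ell(e)}$ for every $e\in[1,t-1]$. Define
\[
y_m=\bm u_g\cdot\bm c_m,\qquad \tilde y_m=\bm u_g\cdot(x_{m,0},\dots,x_{m,t-1}).
\]
The vector $\tilde{\bm y}$ is a sum of base codewords, so it lies in $\cC_0$. For clean nodes, $y_m=\tilde y_m$. For $p\in\Pi_e$, Lemma~\ref{lem:dual} and \eqref{eq:code} give
\begin{equation}\label{eq:key}
y_p=\tilde y_p+\sum_{m\in B_e(p,i)}c_{m,e}.
\end{equation}
The repair has three steps.
\begin{enumerate}
\item Download $y_m$ from the first $k$ nodes of $[0,k]\setminus\{i\}$. These nodes are clean, so this determines all of $\tilde{\bm y}$.
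\item For each $e\in[1,t-1]$, let $p=\rho_e(i)$. Then $p\ne i$ and $i\in B_e(p,i)$. Download $y_p$ and the symbols $c_{m,e}$ for $m\in B_e(p,i)\setminus\{i\}$, and solve \eqref{eq:key} for $c_{i,e}$. This takes at most $\beta_e$ symbols.
\item If $i$ is clean, then $y_i=\tilde y_i$ is known. If $i\in\Pi_e$, download the at most $\beta_e$ symbols $c_{m,e}$ with $m\in B_e(i,i)$, a set that does not contain $i$. Then \eqref{eq:key} gives $y_i$. In either case $y_i$ and $c_{i,1},\dots,c_{i,t-1}$ determine $c_{i,0}$, because coordinate $0$ of $\bm u_g$ is $1$.
\end{enumerate}

\noindent\emph{Cost.}
By \eqref{eq:Z}, $Z(Z+1)\le\kappa^2t(1-1/\sqrt t)\le6t(1-1/r)$. So by \eqref{eq:beta}, the number of symbols downloaded in steps 2 and 3 is at most
\[
\sum_{e=1}^{t-1}\beta_e+\max_e\beta_e\le t+\frac{3nZ(Z+1)}{2(r-1)}\le t+\frac{9tn}{r}.
\]
For the data-read, let every node $m$ store $z_{m,h}=\bm u_h\cdot\bm c_m$ for $h\in[0,t-1]$. This is a change of basis by Lemma~\ref{lem:dual}. Each $y_m$ is now a stored symbol, and by \eqref{eq:u}, $c_{m,e}=z_{m,e}-z_{m,e-\ell(e)}$ for $e\ge1$. Step 1 therefore reads $k$ symbols, and the other steps read at most two symbols for each one sent.
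\end{proof}

\subsection{General $t$}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r\le16$, use no piggybacks and download the first $k$ surviving nodes. The cost is $kt\le16t(n-1)/r$.

If $r\ge17$, then $\lfloor r/5\rfloor\ge r/7$. Divide the substripes into at most $1+7t/r$ consecutive blocks, each of size at most $r/5$, and apply Lemma~\ref{lem:small} to each block separately. The total bandwidth is at most
\[
k+\frac tr(7k+r+9n)=k+\frac tr(16n-6r),
\]
and the total data-read is at most
\[
k+\frac tr(7k+2r+18n)=k+\frac tr(25n-5r).
\]
Both are within the stated bounds.
\end{proof}

\section{Data-Read Without a Change of Basis}\label{sec:read}
Let $A(\cC_0,t)$ be the least data-read of a plain piggybacking code with base code $\cC_0$ and $t$ substripes. Here we allow arbitrary piggybacking functions and arbitrary repair maps. Put
\[
\lambda(r,t)=\log\frac{\log(2r)}{\log(2r/\min\{t,r\})}.
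\]

\begin{theorem}\label{thm:read}
Let $r,t\ge2$ and $k\ge r^22^r$, and let $\cC_0$ be any linear scalar $(k+r,k)$ MDS code.
\begin{enumerate}
\item We have
\[
k\lambda(r,t)-O(k)\ \le\ A(\cC_0,t)\ \le\ k\lambda(r,t)+O(k+kt/r).
\]
Consequently $A(\cC_0,t)=\Theta\bigl(k(1+\lambda(r,t)+t/r)\bigr)$, and $A(\cC_0,r)=k\log\log r\pm O(k)$.
\item Fix an integer $L\ge1$ and a real $\theta$ with $1-2^{-(L-1)}<\theta<1-2^{-L}$. Then $A(\cC_0,\lfloor r^\theta\rfloor)/k\to L$ as $r\to\infty$, uniformly in $k$ and $\cC_0$.
\end{enumerate}
The upper bounds use linear piggybacks and linear repair. The lower bounds hold even for the average data-read over all nodes.
\end{theorem}

Both bounds reflect the same phenomenon: roughly speaking, the last $a$ substripes can cheaply carry the next $\sqrt{ra}$ and no more. Each step from $a$ to $\sqrt{ra}$ costs another $k$ reads, and about $\lambda(r,t)$ steps lead from $1$ to the order of $\min\{t,r\}$.

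\subsection{Lower Bound}
Fix a plain code, and let $R_i$ be the set of positions $(m,e)$ read to repair node $i$. We say that $i$ \emph{reads} these positions.

\begin{observation}\label{obs:zero}
Every node $i$ reads at least $k$ positions of depth $0$. Otherwise, choose $K_0$ in Observation~\ref{obs:free} to contain $i$ and all nodes that $i$ reads at depth $0$. Changing the value assigned to $(i,0)$ then changes $\bm c_i$ but nothing in $R_i$.
\end{observation}

The next lemma says that if several nodes jointly read too little from a window of depths, then what they learn about their own symbols must pass through the parities of the shallower substripes.

\begin{lemma}\label{lem:count}
Let $W=[a,b-1]$ with $1\le a<b\le t$, and let $J$ be a set of nodes. Suppose that for each $e\in W$ there are $r$ nodes outside $J$ whose positions at depth $e$ are read by no member of $J$. Then at most $ra$ positions of $J\times W$ are read by no member of $J$.
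\end{lemma}
\begin{proof}
For $e\in W$, let $K_e$ be the complement of the given $r$ nodes, and choose the other sets $K_e$ arbitrarily. Let $X$ be the set of positions in $J\times W$ that no member of $J$ reads. In Observation~\ref{obs:free}, vary the values on $X$ and fix all other assigned values. This gives $q^{|X|}$ codewords, any two of which differ on some node of $J$.

These codewords agree at all depths $b$ and greater. They also agree on every position in the window that $J$ reads, since such a position is assigned and is not in $X$. The positions that $J$ reads determine the contents of $J$. Hence any two of the codewords must differ at a depth less than $a$. At those depths only $ra$ positions are not fixed, so $q^{|X|}\le q^{ra}$.
\end{proof}

\begin{lemma}\label{lem:window}
Suppose $N=n-r2^r>0$ and $1\le a<b\le\min\{t,r\}$. Let $\mu$ be the average, over all nodes $i$, of the number of positions in $R_i$ with depth in $W=[a,b-1]$. Then
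\[
\mu\ge N\Bigl(1-\frac{3\sqrt{ra}}{b-a}\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $\mu\le n$. Let $s=\lceil\sqrt{ra}\,\rceil\le r$, and choose a uniformly random set $I$ of $s$ nodes. For each $e\in W$, classify the nodes $m\notin I$ by the set $\{i\in I\mid(m,e)\in R_i\}$. There are at most $2^s$ classes. So at least $n-s-(r-1)2^s\ge N$ nodes lie in classes of size at least $r$. Choose $m_e$ uniformly among these nodes, and let
\[
J=\{i\in I\mid(m_e,e)\notin R_i\text{ for all }e\in W\}.
\]
Given $I$, any particular node is chosen as $m_e$ with probability at most $1/N$. A union bound, followed by averaging over $I$, gives $\E|J|\ge s(1-\mu/N)$.

No member of $J$ reads any node in the class of $m_e$ at depth $e$, so Lemma~\ref{lem:count} applies. Let $Y$ count the positions of $I\times W$ that some member of $I$ reads. Then $(b-a)|J|-Y\le ra$, and
\[
\E Y\le s\mu\,\frac{s-1}{n-1}\le s^2.
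\]
Taking expectations and dividing by $s$, we obtain
\[
(b-a)\Bigl(1-\frac\mu N\Bigr)\le\frac{ra}{s}+s\le3\sqrt{ra}.\qedhere
\]
\end{proof}

\subsection{Upper Bound}
The following construction applies the idea behind \cite{sg,yhw} repeatedly: the substripes that carry piggybacks are themselves carried by a further set of substripes.

\begin{lemma}\label{lem:layers}
Let $t\ge2$, let $w_0=1$, and let $w_1,\dots,w_L\in[1,r-2]$ satisfy $\sum_{j=0}^Lw_j\ge t$. Then, with linear piggybacks and linear repair,
\[
A(\cC_0,t)\le Lk+\frac{2k}{r-1}\sum_{j=1}^L\frac{w_j^2}{w_{j-1}}+4rt.
\]
\end{lemma}
\begin{proof}
Dropping final terms of the sequence and decreasing its last term only lowers the bound, so assume that the sum equals $t$. Divide the depths, in increasing order, into layers $0,\dots,L$ of sizes $w_0,\dots,w_L$.

For each $j\ge1$, give every node $m$ a depth $h_j(m)$ in layer $j-1$ and $w_j$ distinct hosts in $[k+1,n-1]\setminus\{m\}$. Add its $w_j$ stored symbols from layer $j$ to these hosts at depth $h_j(m)$, one symbol per host. For the $r$ parity nodes, make these choices arbitrarily. Spread the $k$ systematic nodes evenly over the $w_{j-1}(r-1)$ pairs consisting of a depth in layer $j-1$ and a cyclic interval of length $w_j$ in $[k+1,n-1]$. The number of terms in any piggyback in layer $j-1$ is then at most
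\[
w_j\Bigl\lceil\frac{k}{w_{j-1}(r-1)}\Bigr\rceil+r\ \le\ \gamma_j:=\frac{kw_j}{w_{j-1}(r-1)}+2r.
\]

To repair layer $j$ of node $i$, read $k$ of the clean nodes $[0,k]\setminus\{i\}$ at depth $h_j(i)$. This gives the base codeword at that depth. For each of the $w_j$ hosts of $i$, read the host's symbol at that depth and the other terms of its piggyback. None of these terms belongs to $i$, so we recover one lost symbol per host. The cost of layer $j$ is at most $k+w_j\gamma_j$.

Since $h_1(i)=0$, the value $x_{i,0}$ is now known. At most $\gamma_1$ further reads give the piggyback at position $(i,0)$. The total is at most $Lk+2\sum_jw_j\gamma_j$, which gives the claim.
\end{proof}

\subsection{Choosing the Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:read}]
Write $\lambda=\lambda(r,t)$. The hypothesis on $k$ gives $N\ge k(1-1/r)$ in Lemma~\ref{lem:window}.

\medskip\noindent\emph{Part 1, lower bound.}
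Let $L$ be the largest integer with $r^{2^{-L}}\ge\max\{r/t,16\}$. We have $\log r\ge\frac12\log(2r)$ and $\log\max\{r/t,16\}\le4\log(2r/\min\{t,r\})$, so $L\ge\lambda-4$. There is nothing to prove if $L<24$. Otherwise, set
\[
\alpha_j=4^{L-j}r^{1-2^{-j}},\qquad a_j=\lfloor\alpha_j\rfloor\qquad(0\le j\le L).
\]
Then $a_0\ge1$ and $a_L\le\min\{t,r\}$. Also $\alpha_j/\alpha_{j-1}=r^{2^{-j}}/4\ge4$, so $\alpha_j\ge4$ and $a_j-a_{j-1}\ge\alpha_j/2$ for $j\ge1$. Consequently
\[
\frac{3\sqrt{ra_{j-1}}}{a_j-a_{j-1}}\le\frac{6\cdot2^{L-j+1}}{4^{L-j}}=12\cdot2^{j-L}.
\]
These quantities sum to at most $24$. Add Observation~\ref{obs:zero} and the bounds of Lemma~\ref{lem:window} for the disjoint windows $[a_{j-1},a_j-1]$. Since $L\le r$, the average data-read is at least
\[
k+N(L-24)\ge k(L-24)\ge k(\lambda-28).
\]

\noindent\emph{Part 1, upper bound.}
For $r\le3$ the trivial bound $kt$ suffices. Otherwise let $t'=\min\{t,\lfloor r/2\rfloor\}\le r-2$, and let $L$ be the least positive integer with $r^{1-2^{-L}}\ge t'$. Since $\log(r/t')\ge\frac12\log(2r/\min\{t,r\})$, we have $L\le\lambda+2$.

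Put $\omega_j=2^{j-L}r^{1-2^{-j}}$. Take $w_j=\lceil\omega_j\rceil$ for $1\le j<L$, followed by $\lceil t/t'\rceil$ layers of size $t'$. By the minimality of $L$, all these sizes are at most $t'$. For $1\le j\le L$ we have $w_{j-1}\ge\max\{1,\omega_{j-1}\}$ and $w_j^2\le4\omega_j^2+1$, so
\[
\frac{w_j^2}{w_{j-1}}\le\frac{4\omega_j^2}{\omega_{j-1}}+1=8r\,2^{j-L}+1.
\]
These terms sum to $O(r)$. There are $O(1+t/r)$ later layers, and each has $w_j^2/w_{j-1}=t'\le r$. Finally, $4rt\le4kt/r$. Lemma~\ref{lem:layers} now gives the upper bound. The $\Theta$ estimate follows on also using $A(\cC_0,t)\ge b^*\ge k\max\{1,t/r\}$.

\medskip\noindent\emph{Part 2.}
Fix $\eta\in(0,\frac12)$ with $1-2^{-(L-1)}+\eta<\theta<1-2^{-L}-\eta$, and let $r$ be large.

For the lower bound, take $a_0=1$ and $a_j=\lfloor r^{1-2^{-j}+\eta}\rfloor$ for $1\le j\le L-1$. Each of the $L-1$ windows has $\sqrt{ra_{j-1}}/(a_j-a_{j-1})=O(r^{-\eta/2})$, so it contributes at least $(1-o(1))k$ reads on average. Depth $0$ contributes another $k$.

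For the upper bound, take $w_j=\lceil r^{1-2^{-j}-\eta}\rceil$ for $1\le j\le L$. Then $w_L\ge t$ and $w_j^2/w_{j-1}=O(r^{1-\eta})$. Since $4rt=o(k)$, Lemma~\ref{lem:layers} gives $(L+o(1))k$.
\end{proof}

\section{Linebacking Codes}\label{sec:line}
We return to bandwidth. In this section all piggybacking functions and repair schemes are linear.

\subsection{Separation for Perfect Bandwidth}
The following theorem proves the conjecture of \cite{hw}.

\begin{theorem}\label{thm:sep}
Let $t\ge2$ and $d=k+t-1$.
\begin{enumerate}
\item If $n\ge2d$, every $(n,k)$ Reed--Solomon code with evaluation points in $\F_q$ is the base code of a perfect bandwidth piggybacking code with $t$ substripes.
\item If $k\ge3$ and an $(n,k)$ linebacking code with $t$ substripes has perfect bandwidth under linear repair, then $n\ge1+d(d-1)/(k+2)$.
\end{enumerate}
In particular, let $k\ge3$, $t\ge k+6$ and $n=2d$. Then piggybacking attains perfect bandwidth over every field with $q\ge n$, while linebacking with linear repair attains it over no field.
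\end{theorem}

For part 1 we split the nodes into two groups and repair each group from the other. Related constructions over extension fields appear in \cite{tyb,zff}. We use a nilpotent element in place of a field extension, which is what makes the code a piggybacking code.

\begin{proof}[Proof of part 1]
Let $\alpha_0,\dots,\alpha_{n-1}$ be the evaluation points, and split the nodes into groups $G_0$ and $G_1$, each of size at least $d$. Work over the ring $\F_q[\varepsilon]/(\varepsilon^t)$. Write the message as
\[
f(X)=\sum_{j=0}^{t-1}f_j(X)\varepsilon^j,\qquad f_j\in\F_q[X],\quad\deg f_j<k.
\]
A node $m\in G_0$ stores $f(\alpha_m)$, and a node $m\in G_1$ stores $f(\alpha_m+\varepsilon)$. The coefficient of $\varepsilon^j$ is placed at depth $t-1-j$. It equals $f_j(\alpha_m)$ plus a linear function of $f_0,\dots,f_{j-1}$, so this is a piggybacking code.

To repair $i\in G_1$, consider $\phi(X)=\sum_jf_j(X)(X-\alpha_i)^j\in\F_q[X]$, which has degree less than $d$. Every $m\in G_0$ can compute $\phi(\alpha_m)$, and $d$ such values determine $\phi$. The lost data is $\phi(\alpha_i+\varepsilon)=f(\alpha_i+\varepsilon)$.

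To repair $i\in G_0$, write $f(X+\varepsilon)=\sum_j\tilde f_j(X)\varepsilon^j$, where again $\deg\tilde f_j<k$. A node $m\in G_1$ stores the values $\tilde f_j(\alpha_m)$, so it can evaluate $\tilde\phi(X)=\sum_j\tilde f_j(X)(\alpha_i-X)^j$ at $\alpha_m$. From $d$ such values we recover $\tilde\phi$, and then $\tilde\phi(\alpha_i-\varepsilon)=f(\alpha_i)$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that piggybacking is asymptotically perfect at every rate when $t=o(r)$.

\begin{corollary}\label{cor:rs}
For every $t\ge2$, every $(n,k)$ Reed--Solomon code with evaluation points in $\F_q$ is the base code of a piggybacking code with $t$ substripes and bandwidth at most $(1+32t/r)(k+t-1)$.
\end{corollary}
\begin{proof}
If $n\ge2(k+t-1)$, use part 1 of Theorem~\ref{thm:sep}. Otherwise substitute $n<2(k+t-1)$ in Theorem~\ref{thm:main}.
\end{proof}

For part 2, write the column of depth $0$ as $\bm x_0+\sum_{e=1}^{t-1}P^{(e)}(\bm x_e)$, where each $P^{(e)}:\cC_0\to\F_q^n$ is linear. For a set $S$ of at least $k$ nodes, let $Q_S=\F_q^S/(\cC_0|_S)$, which has dimension $|S|-k$. We first show that a perfect repair scheme nearly determines the piggybacks on its repair set. We then deduce that two repair sets cannot overlap much. The first two steps of the next proof recover facts from \cite[Section~4.2]{hw}.

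\begin{lemma}\label{lem:form}
Let $k\ge2$, and suppose node $i$ of a linebacking code has a linear repair scheme of bandwidth $d=k+t-1$. Let $S$ be the set of nodes that send something. Then $|S|=d$. Moreover, there are vectors $\bm\nu_1,\dots,\bm\nu_{t-1}\in\F_q^S$ and a basis $\sigma_1,\dots,\sigma_{t-1}$ of $Q_S$ such that, for all $e\ge1$ and $\bm f\in\cC_0$,
\[
P^{(e)}(\bm f)|_S+\bm\nu_e*\bm f|_S=f_i\,\sigma_e\quad\text{in }Q_S.
\]
\end{lemma}
\begin{proof}
The contents of any $k-1$ helpers are independent of $\bm c_i$. So $|S|\ge k$, and at least $t$ symbols come from outside any set of $k-1$ helpers. If some helper sent two symbols, the total would be at least $k+t$. Hence $|S|=d$, and each $m\in S$ sends one symbol $y_m=\bm q_m\cdot\bm c_m$.

Next we show that the depth $0$ coefficient $q_{m,0}$ is never zero. Write $c_{i,e}=\bm\gamma_e\cdot\bm y$, and let $U\subset\F_q^S$ be the span of $\bm\gamma_0,\dots,\bm\gamma_{t-1}$, which has dimension $t$. Each nonzero $\bm\gamma\in U$ gives an identity $\bm\gamma\cdot\bm y=\bm v\cdot\bm c_i$ with $\bm v\ne0$, so $\bm\gamma$ has weight at least $k=d-t+1$. Thus $U$ is an MDS code, and every $k$-subset of $S$ is the support of one of its words.

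Restrict such an identity to messages with $\bm x_1=\dots=\bm x_{t-1}=0$. It shows that the vector with entries $\gamma_mq_{m,0}$ on $S$, entry $-v_0$ at $i$, and zeros elsewhere lies in $\cC_0^\perp$. This vector is therefore zero or has weight at least $k+1$. Taking $\bm\gamma=\bm\gamma_0$ shows that $q_{m',0}\ne0$ for some $m'\in S$. For any other $m\in S$, taking a word of weight $k$ whose support contains $m$ and $m'$ shows that $q_{m,0}\ne0$.

Rescale so that every $q_{m,0}=1$, and put $\bm\nu_e=(q_{m,e})_{m\in S}$. Then
\[
\bm y=\bm x_0|_S+\sum_{e\ge1}\bigl(P^{(e)}(\bm x_e)|_S+\bm\nu_e*\bm x_e|_S\bigr).
\]
The linear map that recovers $(x_{i,1},\dots,x_{i,t-1})$ from $\bm y$ is onto $\F_q^{t-1}$ and vanishes on $\cC_0|_S$. Since $\dim Q_S=t-1$, it induces an isomorphism $Q_S\to\F_q^{t-1}$. Let the $\sigma_e$ be the preimages of the standard basis vectors. The claim follows by taking $\bm x_e=\bm f$ and all other base codewords zero.
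\end{proof}

\begin{lemma}\label{lem:overlap}
Let $k\ge3$, and suppose two different nodes $i$ and $j$ of a linebacking code have schemes as in Lemma~\ref{lem:form}, with repair sets $S$ and $S'$. Then $|S\cap S'|\le k+2$.
\end{lemma}
\begin{proof}
Suppose $D\subset S\cap S'$ has size $k+3$. Restrict the identities of Lemma~\ref{lem:form} for $i$ and for $j$ to $D$, and subtract. The piggybacks cancel, leaving vectors $\bm\mu_e\in\F_q^D$ such that
\[
\bm\mu_e*\bm f|_D=f_i\,\bar\sigma_e-f_j\,\bar\sigma'_e\quad\text{in }Q_D\qquad\text{for all }\bm f\in\cC_0.
\]
Here the bars denote images in $Q_D$. The $\bar\sigma_e$ span $Q_D$, which has dimension $3$.

Let $M$ be the span of the $\bm\mu_e$ and the all-ones vector. Multiplication by a codeword with $f_i=1$ and $f_j=0$ maps $M$ onto $Q_D$ and sends the all-ones vector to zero. Hence $\dim M\ge4$. Choose $J\subset D$ of size $4$ with $M|_J=\F_q^J$, and choose $J'\subset D\setminus J$ of size $k-3$.

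Neither $i$ nor $j$ lies in $D$. Let $\bm f\in\cC_0$ be a nonzero codeword that vanishes on the $k-1$ coordinates $J'\cup\{i,j\}$. It has no other zeros, so $M*\bm f|_D$ has dimension at least $4$. Since $f_i=f_j=0$, this space consists of words of $\cC_0|_D$ that vanish on $J'$. But those words form a space of dimension $k-(k-3)=3$, a contradiction.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:sep}]
Let $S_i$ be the repair set of node $i$, and let $d_m$ be the number of repair sets that contain $m$. The $d_m$ have average $d$. By convexity and Lemma~\ref{lem:overlap},
\[
nd(d-1)\le\sum_md_m(d_m-1)=\sum_{i\ne j}|S_i\cap S_j|\le n(n-1)(k+2),
\]
which is the stated bound. If $t\ge k+6$, then $d-1\ge2(k+2)$, so the bound forces $n\ge2d+1$. This proves the last assertion of the theorem.
\end{proof}

\subsection{Near-Optimal Bandwidth With No Piggybacks}
One might expect Theorem~\ref{thm:sep} to extend to a polynomial gap in bandwidth. At high rates this is false if the base code and field may be chosen freely. Even the linebacking code with no piggybacks can be nearly optimal, provided its substripes are repaired jointly. In contrast to the schemes for scalar codes in \cite{gw,spdc}, no subfield is used, and $q$ may be prime.

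\begin{theorem}\label{thm:zero}
Let $r\ge2$ and $q>r\binom nr+n+1$. There is a linear scalar $(n,k)$ MDS code over $\F_q$ such that, for every $t$, the array code made of $t$ independent codewords has linear repair schemes of bandwidth at most
\[
2n+2^{O(\sqrt{\log r})}\,\frac{tn}{r}.
\]
For $k\ge r$ this is $2^{O(\sqrt{\log r})}\,b^*$.
\end{theorem}

We use Behrend's sphere argument \cite{behrend}, in the spirit of its use for induced matchings by Ruzsa and Szemer\'edi \cite{rs}.

\begin{lemma}\label{lem:behrend}
For some integer $\tau\ge r\,2^{-O(\sqrt{\log r})}$, there are a set $\Gamma\subset[0,r-1]$ of size $\tau$ and sets $T_g$ of $\tau$ integers, one for each $g\in\Gamma$, with the following property. For all $a,a'\in T_g$, the number $g+a-a'$ lies in $[0,r-1]$, and it lies in $\Gamma$ only if $a=a'$.
\end{lemma}
\begin{proof}
For bounded $r$, take $\tau=1$ and $\Gamma=T_0=\{0\}$. For large $r$, let
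\[
D=\lceil\sqrt{\log r}\,\rceil,\qquad M=\lfloor r^{1/D}/3\rfloor\ge r^{1/D}/6,\qquad \tau=\Bigl\lceil\frac{M^D}{4DM^2}\Bigr\rceil.
\]
Since $M^D\ge r/6^D$ and $M\le2^{\sqrt{\log r}}$, this $\tau$ is large enough. By pigeonhole, there is a set $\Gamma$ of $\tau$ vectors in $[M,2M-1]^D$ with the same Euclidean norm. For each $\bm g\in\Gamma$, there is likewise a set $T_{\bm g}$ of $\tau$ vectors in $[0,M-1]^D$ with the same dot product with $\bm g$.

For $\bm a,\bm a'\in T_{\bm g}$, the vector $\bm g+\bm a-\bm a'$ lies in $[0,3M-1]^D$ and has squared norm $\|\bm g\|^2+\|\bm a-\bm a'\|^2$. So it lies in $\Gamma$ only if $\bm a=\bm a'$. Now read each vector as an integer in base $3M$. This map is additive and sends $[0,3M-1]^D$ injectively into $[0,r-1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Partition the nodes into groups $G_g$, for $g\in\Gamma$, of size at most $\lceil n/\tau\rceil$. Put $G_j=\emptyset$ for $j\notin\Gamma$. Choose distinct nonzero $\alpha_0,\dots,\alpha_{n-1}\in\F_q$, and let $\cC_0$ consist of the vectors $\bm f$ with
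\begin{equation}\label{eq:checks}
\sum_m\alpha_m^jf_m+\zeta\sum_{m\in G_j}f_m=0\qquad(0\le j\le r-1).
\end{equation}
We choose $\zeta$ by a perturbation argument like that of \cite{gr}. Each $r\times r$ minor of this system is a polynomial in $\zeta$ of degree at most $r$, and at $\zeta=0$ it is a nonzero Vandermonde determinant. By the bound on $q$, some $\zeta\ne0$ makes all these minors nonzero and satisfies $\zeta+\tau\alpha_i^g\ne0$ for all $g\in\Gamma$ and $i\in G_g$. With this choice $\cC_0$ is MDS.

Suppose $i\in G_g$ fails. Divide the substripes into $\lceil t/\tau\rceil$ batches of size $\tau$, padding the last with zero codewords. Index the substripes of one batch by $T_g$, and put
\[
y_m=\sum_{a'\in T_g}\alpha_m^{g-a'}c_{m,a'}.
\]
Each node outside $G_g$ sends $y_m$, and each surviving node of $G_g$ sends all $\tau$ of its symbols. This is at most $n+\tau(\lceil n/\tau\rceil-1)\le2n$ symbols.

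Fix $a\in T_g$. Apply \eqref{eq:checks} with $j=g+a-a'$ to substripe $a'$, and sum over $a'\in T_g$. By Lemma~\ref{lem:behrend}, the result is
\[
\sum_m\alpha_m^ay_m+\zeta\sum_{m\in G_g}c_{m,a}=0.
\]
So we learn $\alpha_i^ay_i+\zeta c_{i,a}$ for every $a\in T_g$. Multiplying by $\alpha_i^{g-a}$ and summing over $a$ gives $(\tau\alpha_i^g+\zeta)y_i$. This determines $y_i$, and then every $c_{i,a}$. The total bandwidth is at most $2n\lceil t/\tau\rceil$, as required.
\end{proof}

\section{Conclusion}\label{sec:concl}
When helpers may be chosen, piggybacking on any linear scalar MDS code loses only a constant factor in repair bandwidth, for every number of substripes. The same holds for data-read with a change of basis. Without one, long codes with $r$ substripes must lose a factor of order $\log\log r$. We close with four questions that our results leave open.
\begin{enumerate}
\item What is the best constant in Theorem~\ref{thm:main}? Can piggybacking match the factor $2$ of \cite{gr} at $t=r$?
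\item Does piggybacking stay within a constant factor of general MDS codes when repair must succeed from \emph{any} $d<n-1$ helpers?
\item Does the lower bound of Theorem~\ref{thm:read} hold when $k$ is polynomial in $r$, or can special base codes then do better?
\item Can the factor $2^{O(\sqrt{\log r})}$ in Theorem~\ref{thm:zero} be made constant, either with no piggybacks or with linebacking?
\end{enumerate}

\end{document}
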